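# Convergence of Inter-Event Times in Linear Systems of Arbitrary Dimension under Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when the inter-event times of a linear event-triggered control system converge to a constant. The known test based on the angle of the state is limited to planar systems. We treat controllable plants of any dimension, under analytic quadratic triggering rules that satisfy two well-posedness assumptions. For almost every feedback gain, we prove that the inter-event times can converge to a *regular* value only if the direction of the sampled state converges. Regularity is an explicit condition, independent of the gain, that excludes at most a discrete set of values for the standard rules. For relative thresholding, almost every plant and gain, and all but countably many stabilizing thresholds, we show that the inter-event times converge from some initial state if and only if the direction map has a fixed point. This equivalence needs no continuity assumption. When the inter-event time function is continuous, we also characterize the possible periodic limits, without any genericity assumption. Examples show that exceptional gains and times do occur, and that the planar test needs additional hypotheses.

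## 1. Introduction

An event-triggered controller lets the state decide when the input is updated. This saves communication, but it hides the update times from a scheduler. In simulations, the inter-event times often settle to a constant, after which the loop can be scheduled almost as a periodic one. It is therefore useful to know what causes this behavior and when it is impossible. One cause is a line through the origin to which the state returns at every event. In higher dimensions, the state could also keep rotating among directions that share one inter-event time. In this paper, we show in a precise sense that this second mechanism is exceptional.

### 1.1. Literature review

The relative thresholding rule is due to [1], and [2] is an early study of the patterns formed by inter-event times. Reference [3] describes these patterns for planar systems with a small threshold.

The closest work is that of Rajan and Tallapragada [4], who analyze planar systems through the *angle map*, which sends the angle of the state at one event to its angle at the next. Their non-convergence theorem [4, Section 4] assumes that the inter-event time function is not constant, and that the angle map has no point of period one or two modulo $\pi$. It concludes that the inter-event times converge from no initial state. The argument rests on the fact that a nonzero quadratic form in two variables vanishes on at most two lines. Higher dimensions are left open there.

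In any dimension, Gleizer and Mazo [5, 6] relate exactly periodic sampling sequences to invariant subspaces. The necessity part of [6, Theorem 2] assumes that the transition matrix has only irrational rotations, and eigenvalues of distinct moduli up to conjugation. It allows invariant planes as well as lines. Reference [6] also proves that a fixed line exists in odd dimensions when the event-to-event map is continuous and nonvanishing. Reference [7] treats region-based self-triggered control, and [8] studies feasible transitions between inter-event times under periodic event-triggering. In both of these works, the inter-event times take finitely many values.

### 1.2. Contributions

The main contribution is a fixed point criterion in every dimension (Theorem 10). For a controllable plant and almost every gain satisfying the standing assumptions, convergence of the inter-event times to a regular value forces convergence of the direction. If the inter-event time function is continuous, the limit is a fixed point of the direction map. Compared with [4], the criterion is then necessary and sufficient, applies to each trajectory, and does not involve points of period two.

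Compared with [5, 6], we allow asymptotic convergence and rule out invariant planes. We also make no assumption on the closed loop spectrum at the limit. This matters because the limit is an unknown point of a continuum, along which rational rotations and equal moduli cannot in general be avoided by perturbing the gain.

For relative thresholding and bounded trajectories, under a condition on the open loop spectrum, one null set of gains serves all thresholds (Theorem 11). Generically, the continuity assumption can be removed as well (Theorem 12). Finally, we give two counterexamples to the non-convergence theorem of [4] as stated, and a corrected version (Corollary 5).

### 1.3. Organization

Section 2 describes the systems and rules. Section 3 contains the results that need no genericity, and Section 4 contains the fixed point criteria. Section 5 presents examples, and Section 6 concludes.

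### 1.4. Notation

The line spanned by $x\ne0$ is $[x]$, and convergence of lines is meant in projective space. The transpose $v^T$ involves no complex conjugation. We write $\|x\|_W^2=x^TWx$. For a real matrix $G$, $E_\rho(G)$ is the real invariant subspace belonging to all eigenvalues of modulus $\rho$, generalized eigenvectors included. "Null" and "almost every" refer to Lebesgue measure.

## 2. Problem Setup

### 2.1. System Dynamics

We study the sampled loop
$$
\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=Kx(t_k),\quad t\in[t_k,t_{k+1}), \tag{1}
$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Put $x_k=x(t_k)$, $\tau_k=t_{k+1}-t_k$ and
$$
F(\tau)=e^{A\tau},\qquad H(\tau)=\int_0^\tau e^{As}B\,ds,\qquad G(\tau)=F(\tau)+H(\tau)K.
$$
Then $x_{k+1}=G(\tau_k)x_k$ and $\dot G(\tau)=e^{A\tau}(A+BK)$.

### 2.2. Triggering Rules

The events are generated by $\tau_k=\tau_e(x_k)$, where $\min\emptyset=\infty$ and
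$$
\tau_e(x)=\min\{\tau>0: f(x,\tau):=x^TM(\tau)x=0\},\qquad
M(\tau)=\begin{bmatrix}I\\K\end{bmatrix}^TN(\tau)\begin{bmatrix}I\\K\end{bmatrix}. \tag{2}
$$
Here $N(\cdot)$ is symmetric, real analytic on $\mathbb R$, and independent of $K$. Any given analytic $M(\cdot)$, as in [4], is obtained from $N=\operatorname{diag}(M,0)$. Since $x(t)$ is linear in the sampled state and the held input, (2) also covers the standard choices
$$
f=\dot V(x(t)), \tag{3a}
$$
$$
f=\|x(t)-x_k\|_W^2-\sigma^2\|x(t)\|_W^2, \tag{3b}
$$
$$
f=V(x(t))-e^{-r(t-t_k)}V(x_k). \tag{3c}
$$
In these, $V(x)=x^TPx$, the matrices $P$ and $W$ are fixed and positive definite, $r>0$, and $\sigma\in(0,1)$. Rule (3b) is relative thresholding.

### 2.3. Objective

By a *trajectory* we mean a sequence $\{x_k\}$ with $x_0\neq0$ and all $\tau_k$ finite. Convergence of $\tau_k$ always means convergence to a finite limit. We want to decide it from the *direction map*
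$$
\phi([x])=[G(\tau_e(x))x],\qquad \tau_e(x)<\infty .
$$
For $n=2$, this is the angle map of [4] modulo $\pi$.

## 3. Constant and periodic limits of the inter-event times

In this section, we describe the limit points of a trajectory whose inter-event times converge. As $\tau_e$ may be discontinuous, we replace its level sets by the cones
$$
S(c)=\{x\ne0:\ \text{there exist } y_j\to x \text{ with } \tau_e(y_j)\to c\},\qquad c>0.
$$
All results about trajectories use two standing assumptions.

**(A1)** $M(\tau)$ is negative definite on some interval $(0,\tau_m)$.

**(A2)** $G(c)x\ne0$ for all $c>0$ and $x\in S(c)$.

The first gives $\tau_k\ge\tau_m$, and the second gives $x_k\ne0$. We call $\tau_e$ *continuous* if it is finite and continuous on $\mathbb R^n\setminus\{0\}$.

**Lemma 1.** *(Properties of $S(c)$).* If $x\in S(c)$, then $f(x,c)=0$ and $f(x,\cdot)\le0$ on $[0,c]$. If $\tau_e$ is continuous, then $S(c)=\{x\neq 0:\tau_e(x)=c\}$.

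*Proof.* By (A1), $f(y_j,\cdot)$ is negative on $(0,\tau_e(y_j))$ and zero at $\tau_e(y_j)$. Letting $j\to\infty$ gives the first claim. The second is immediate. ∎

Thus (A2) always holds for (3b) and (3c), since for these rules $G(c)x=0$ implies $f(x,c)\ne0$. For continuous $\tau_e$, it says only that $\phi$ is defined. Rule (3b) also always satisfies (A1).

The next lemma is a form of the classical Poincaré–Perron theorem (see [9]). We include a proof for completeness.

**Lemma 2.** *(Asymptotically constant recursions).* Let $y_{k+1}=\Pi_ky_k\ne0$ with $\Pi_k\to\Pi$. Then $\rho=\lim\|y_k\|^{1/k}$ exists, and all limit points of $y_k/\|y_k\|$ lie in $E_\rho(\Pi)$.

*Proof.* Let $\rho_1<\dots<\rho_s$ be the moduli of the eigenvalues of $\Pi$. Take $\epsilon>0$ smaller than half of every gap between them. Write $y=\sum_j y^j$ with $y^j\in E_{\rho_j}(\Pi)$. A scaled real Jordan basis gives norms such that
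$$(\rho_j-\epsilon)|y^j|\le|\Pi y^j|\le(\rho_j+\epsilon)|y^j|.$$
Put $|y|=\max_j|y^j|$, and let $\eta_k\to0$ be the induced norm of $\Pi_k-\Pi$.

Suppose that $k$ is large and $|y_k|=|y_k^i|$. For $j<i$,
$$
|y_{k+1}^j|\le(\rho_j+\epsilon+\eta_k)|y_k|<(\rho_i-\epsilon-\eta_k)|y_k|\le|y_{k+1}^i|.
$$
So the largest maximizing index is eventually nondecreasing, and hence eventually equal to some $i$. From then on, $|y_{k+1}|/|y_k|$ is within $\epsilon+\eta_k$ of $\rho_i$. The ratios $r_k=|y_k^j|/|y_k|\le1$ satisfy
$$
(\rho_i-\epsilon-\eta_k)r_{k+1}\le(\rho_j+\epsilon)r_k+\eta_k\quad(j<i),
$$
$$
(\rho_j-\epsilon)r_k\le(\rho_i+\epsilon+\eta_k)r_{k+1}+\eta_k\quad(j>i).
$$
Taking upper limits gives $r_k\to0$ in both cases. Thus all limit points lie in $E_{\rho_i}(\Pi)$. In particular, $i$ does not depend on $\epsilon$, and letting $\epsilon\to0$ gives $\|y_k\|^{1/k}\to\rho_i$. ∎

Part (a) of the following result is the counterpart of [7, Proposition 4] for inter-event times that need not reach their limit.

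**Theorem 3.** *(Convergence to a periodic sequence).* Consider system (1) under rule (2), with (A1) and (A2). Let $\{c_k\}$ be a positive sequence of period $p$. Put $\Phi_0=I$, $\Phi_{j+1}=G(c_j)\Phi_j$ and $\Pi=\Phi_p$.

(a) Suppose $\tau_k-c_k\to0$ along a trajectory. Then $\rho=\lim\|x_{pk}\|^{1/k}$ exists and is positive. Every limit point $y$ of $x_{pk}/\|x_{pk}\|$ satisfies $y\in E_\rho(\Pi)$ and $\Phi_jy\in S(c_j)$ for all $j\ge0$.

(b) If $\tau_e$ is continuous, such a trajectory exists if and only if some trajectory has $\tau_k=c_k$ for all $k$.

*Proof.* Lemma 2 applies to $y_k=x_{pk}$, so $\rho$ exists and $y\in E_\rho(\Pi)$. Along the subsequence defining $y$, we have $x_{pk+j}/\|x_{pk}\|\to\Phi_jy$ and $\tau_e(x_{pk+j})\to c_j$. So $\Phi_jy\ne0$ implies $\Phi_jy\in S(c_j)$, and then (A2) gives $\Phi_{j+1}y\ne0$. Induction proves the inclusions. Also $\Pi^ny\ne0$, whence $\rho>0$.

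For (b), Lemma 1 shows that the trajectory from $y$ has $\tau_k=c_k$. The converse is trivial. ∎

**Corollary 4.** *(Uniform non-convergence and a finite test).* Let $\tau_e$ be continuous, with maximum $\tau_{\max}$.

(a) If the inter-event times converge along no trajectory, then there are $L$ and $\delta>0$ such that any $L$ consecutive inter-event times, on any trajectory, include two that differ by at least $\delta$.

(b) Suppose $f(x,\cdot)$ has only one zero in $(0,\tau_{\max}]$ for each $x\ne0$. Then $c\in(0,\tau_{\max}]$ is the limit of $\tau_k$ along some trajectory if and only if the equations
$$
f(G(c)^kx,c)=0,\qquad 0\le k<n(n+1)/2,
$$
have a real solution $x\ne0$.

*Proof.* The lines whose first $L$ inter-event times are equal form compact sets that decrease with $L$. In (a) their intersection is empty, so one of them is empty. For this $L$, the spread of the first $L$ inter-event times is a positive continuous function on a compact space. This proves (a).

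The operator $X\mapsto G(c)^TXG(c)$ acts on the symmetric matrices, a space of dimension $n(n+1)/2$. By the Cayley–Hamilton theorem, the equations in (b) imply the same equations for all $k$. By uniqueness of the zero and (A2), these say that the trajectory from $x$ has $\tau_k\equiv c$. Now apply Theorem 3(b). ∎

**Corollary 5.** *(Planar systems).* Let $n=2$, let $\tau_e$ be continuous, and let $M(c)\ne0$ for every value $c$ of $\tau_e$. If $\phi^2$ has no fixed point, then the inter-event times converge along no trajectory.

*Proof.* Otherwise, Theorem 3(b) gives a trajectory with $\tau_k\equiv c$. It visits only lines on which $f(\cdot,c)$ vanishes, and there are at most two of these. So $\phi^2$ has a fixed point. ∎

This is the criterion of [4] with two added hypotheses. Section 5 shows that neither can be omitted.

## 4. Convergence of the direction of the state

For $n\ge3$, the cone $S(c)$ usually contains infinitely many lines, and the proof of Corollary 5 breaks down. We replace it with a spectral condition that forces the direction to converge. At a fixed regular time with a controllable sampled plant, this condition fails only in codimension two in $K$. Hence almost every gain satisfies it at all such times simultaneously.

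### 4.1. Regular times

We call $c>0$ *regular* if the following two conditions hold. Neither involves $K$.

**(T1)** The uncontrollable eigenvalues of $(F(c),H(c))$, if any, have pairwise distinct moduli when counted with algebraic multiplicity.

**(T2)** There is a real $w=(v,u)$ with $w^TN(c)w\ne0$ such that either $v=0$ or $F(c)v+H(c)u=0$.

Some results use the following assumption. It holds for almost every plant, and for every controllable plant with real spectrum.

**(A3)** $(A,B)$ is controllable. Each non-real eigenvalue of $A$ is simple, has nonzero real part, and shares its real part only with its conjugate.

**Lemma 6.** *(Few times are irregular).* Let $(A,B)$ be controllable.

(a) Each bounded interval contains only finitely many $c>0$ at which $(F(c),H(c))$ is uncontrollable.

(b) The same is true of the irregular times, for the rules (3) and for $N=\operatorname{diag}(M,0)$ with $M$ satisfying (A1).

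(c) Under (A3), every $c>0$ is regular for (3b), for (3c), and for $N=\operatorname{diag}(W,0)$.

*Proof.* Part (a) follows from the Kalman–Ho–Narendra theorem [10]: the sampled pair is controllable unless two eigenvalues of $A$ differ by a nonzero integer multiple of $2\pi i/c$.

For (b), failure of (T2) is the vanishing of two analytic $m\times m$ matrix functions of $c$. So it suffices that (T2) holds at one time. If $v=-F(c)^{-1}H(c)u$, then $w^TN(c)w$ equals $\|v\|_W^2$ for (3b), $-e^{-rc}V(v)$ for (3c), and $v^TM(c)v$ for $N=\operatorname{diag}(M,0)$. These are nonzero when $Bu\neq0$ and $c$ is small. For (3a) and $v=0$, the value is $\frac{d}{dc}V(H(c)u)$, which is not identically zero when $Bu\neq0$.

For (c), the matrix $\int_0^ce^{As}ds$ is invertible by (A3). Hence $H(c)\ne0$, and (T2) follows as above. This matrix also commutes with $F=F(c)$, so $(F,H(c))$ is similar to $(F,B)$. The controllable subspace $R$ of $(F,B)$ is the direct sum of its intersections with the spaces $E=E_\rho(F)$. Each $R\cap E$ contains the spectral projection of the range of $B$.

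By (A3), each nonzero $E$ belongs either to one real eigenvalue of $A$ or to one simple conjugate pair. In the first case, $A|_E$ is a polynomial in $F|_E$, so controllability gives $R\cap E=E$. In the second case, $\dim E=2$ and $R\cap E\neq\{0\}$. So each modulus carries at most one uncontrollable eigenvalue, which is (T1). ∎

### 4.2. A spectral condition for convergence of the direction

Let $G$ be real, $M$ real symmetric, and $\rho>0$. Put $E=E_\rho(G)$, and let $\chi$ be the characteristic polynomial of $G|_E$. We call $(G,M)$ *rigid at $\rho$* if $E=\{0\}$ or the following four conditions hold. Irreducibility is over $\mathbb R$.

**(R1)** Either $\chi$ is irreducible; or $G|_E$ is a $2\times2$ Jordan block with a real eigenvalue; or $\chi$ is a product of two distinct irreducible factors, and no non-real root $\lambda$ satisfies $\lambda^2=\mu\mu'$ with roots $\mu,\mu'\ne\lambda$.

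**(R2)** $v^TMv\ne0$ for every eigenvector $v$ with a non-real eigenvalue of modulus $\rho$.

**(R3)** $v^TMv'\ne0$ for all eigenvectors $v,v'$ with eigenvalues $\lambda,-\lambda$, where $\lambda\in\{\rho,i\rho\}$.

**(R4)** In the Jordan block case, $x^TMx$ is not identically zero on $E$.

**Lemma 7.** *(Rigidity forces convergence).* Suppose $\tau_k\to c$ along a trajectory, and $(G(c),M(c))$ is rigid at $\rho=\lim\|x_k\|^{1/k}$. Then $[x_k]\to[v]$ for a real eigenvector $v\in S(c)$ of $G(c)$.

*Proof.* Write $G=G(c)$ and $M=M(c)$, and let $y$ be a limit point of $x_k/\|x_k\|$. By Theorem 3 and Lemma 1, $y\in E\cap S(c)$ and
$$
(G^ky)^TM(G^ky)=0\qquad\text{for all }k\ge0. \tag{4}
$$
We first show that $y$ is an eigenvector.

Suppose $G|_E$ is a Jordan block and $y$ is not an eigenvector. Then $y$, $Gy$ and $G^2y$ span three distinct lines of the plane $E$. By (4), the quadratic form vanishes on $E$, contrary to (R4).

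In the other cases, $\chi$ has simple roots. Write $y=\sum_{\lambda\in\Lambda}v_\lambda$ with nonzero eigenvectors $v_\lambda$. Distinct geometric sequences are linearly independent, so (4) gives, for every $\nu\in\mathbb C$,
$$
\sum_{\mu,\mu'\in\Lambda,\ \mu\mu'=\nu}v_\mu^TMv_{\mu'}=0. \tag{5}
$$
Suppose $\lambda\in\Lambda$ is non-real. By (R2), the sum for $\nu=\lambda^2$ must contain another term, so $\lambda^2=\mu\mu'$ with $\mu,\mu'\ne\lambda$. By (R1), $\chi$ is irreducible. Hence $\mu=\mu'=\bar\lambda$, which gives $\Lambda=\{i\rho,-i\rho\}$.

Thus, unless $\Lambda$ is a single real number, $\Lambda=\{\lambda,-\lambda\}$ with $\lambda\in\{\rho,i\rho\}$. Then (5) with $\nu=-\lambda^2$ reads $2v_\lambda^TMv_{-\lambda}=0$, contrary to (R3). So $Gy=\pm\rho y$.

By (R1), there are at most two such lines $[y]$. Whenever $x_k/\|x_k\|\to y$ along a subsequence, we also have $x_{k+1}/\|x_k\|\to\pm\rho y$. Hence the distance from $[x_k]$ to $[x_{k+1}]$ tends to zero. In a compact metric space, a sequence with vanishing steps and finitely many limit points converges. ∎

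### 4.3. Rigidity for almost every gain

We use the dimension theory of sets definable in $\mathbb R_{\rm an}$ [11, 12]. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under Boolean operations and projections. We need the following facts.

- A definable map does not increase dimension.
- If all nonempty fibers of a definable map have dimension at most $d$, then the dimension of its domain is at most $d$ plus that of its image. The same holds with "at least" in both places.
- A definable subset of $\mathbb R^q$ is null exactly when its dimension is less than $q$. For $q=1$, it is then finite.

We also use that the zero set of a nonzero analytic function on a connected manifold has real codimension at least one, and at least two in the complex analytic case.

**Lemma 8.** *(Non-rigid gains have codimension two).* Fix matrices $F,H,N$ such that $F$ is invertible, $(F,H)$ is controllable and (T2) holds. Let $G=F+HK$, and let $M$ be as in (2). The gains for which $(G,M)$ fails to be rigid at some $\rho>0$ form a semialgebraic set of dimension at most $mn-2$.

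*Proof.* Conditions (R1)–(R4) are semialgebraic in $(G,M,\rho)$, so only the dimension is in question. We describe gains by their action on invariant subspaces, as in eigenstructure assignment [13, 14]. The proof consists of three claims.

**Claim (a):** Let $J$ be a real $d\times d$ matrix, and let $z(J)\ge d$ be the dimension of its centralizer. The gains for which $GX=XJ$ for some real $X$ of rank $d$ form a set of dimension at most $mn-z(J)$.

The linear map $(X,U)\mapsto FX+HU-XJ$ is onto $\mathbb R^{n\times d}$. Indeed, if $Y$ is orthogonal to its range, then $Y^TF=JY^T$ and $Y^TH=0$. So $Y^TF^jH=0$ for all $j$, and $Y=0$ by controllability. The kernel therefore has dimension $md$.

Consider the triples $(X,U,K)$ with $(X,U)$ in this kernel, $\operatorname{rank}X=d$ and $KX=U$. They form a set of dimension at most $md+m(n-d)=mn$, which projects onto the gains in question. Together with $(X,U,K)$, the fiber over $K$ contains $(XC,UC,K)$ for every invertible $C$ commuting with $J$. So it has dimension at least $z(J)$. This proves Claim (a).

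**Claim (b):** The gains that violate (R1) form a set of dimension at most $mn-2$.

If $G|_E=\lambda I_2$, then $z(\lambda I_2)=4$ and $\lambda$ is one real parameter. Claim (a) gives the bound $mn-3$. In every other violation, $\chi$ has a monic real divisor $q$, of degree $d$, of one of the following types. Here $j$ counts its irreducible quadratic factors.

- $q$ is a product of three irreducible factors, with repetitions allowed. Then $d=3+j$. Up to finitely many choices, $q$ is determined by $\rho$ and $j$ angles.
- $q$ is the square of an irreducible quadratic. Then $d=4$, and there are two parameters.
- $q$ is a product of two distinct irreducible factors with a relation $\lambda^2=\mu\mu'$ as in (R1). Then $d=2+j$, and the parameters are $\rho$ and $j$ angles. In the relation between the arguments, $\arg\lambda$ has coefficient $2$, $3$ or $4$. So it takes finitely many values once the other factor is fixed, and $j$ parameters remain.

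In each case, $q$ ranges over a family of dimension at most $d-2$. By the real Jordan form, $G$ has an invariant subspace on which its characteristic polynomial is $q$. Each $q$ allows finitely many similarity classes $J$. Claim (a) now gives the bound $(d-2)+(mn-d)=mn-2$.

**Claim (c):** If (R1) holds at $\rho$ but one of (R2)–(R4) fails, then the graph of $K$ contains a real plane from a fixed semialgebraic family of dimension at most $2m-2$.

For $\lambda\in\mathbb C$, let
$$\mathcal V_\lambda=\{(v,u)\in\mathbb C^{n+m}:Fv+Hu=\lambda v\}.$$
By the Hautus test, all these spaces have dimension $m$. So they form a holomorphic vector bundle over $\mathbb C$. If $Gv=\lambda v$, then $w=(v,Kv)\in\mathcal V_\lambda$. Moreover, $v^TMv'=w^TNw'$ for $w'=(v',Kv')$.

Take $u$ from (T2), and put $\omega(\lambda)=((\lambda I-F)^{-1}Hu,u)\in\mathcal V_\lambda$. This tends to the vector in (T2), either as $\lambda\to\infty$ or as $\lambda\to0$. Hence there is $\rho_0>0$ such that
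$$
\omega(\lambda)^TN\omega(\lambda')\ne0\qquad\text{whenever }|\lambda|=|\lambda'|=\rho_0. \tag{6}
$$
By (6), none of the four equations involving $N$ below holds identically on the stated manifold.

*Failure of (R2).* The pairs $(\lambda,[w])$ with $w\in\mathcal V_\lambda\setminus\{0\}$ form a connected complex manifold of complex dimension $m$. The equation $w^TNw=0$ defines a subset of real dimension at most $2m-2$. The plane is spanned by $\operatorname{Re}w$ and $\operatorname{Im}w$. These are independent, because $v$ is an eigenvector of a real matrix with a non-real eigenvalue.

*Failure of (R3) with $\lambda=\rho$.* The triples $(\rho,[w],[w'])$ with $\rho>0$ and real $w\in\mathcal V_\rho$, $w'\in\mathcal V_{-\rho}$ form a connected real analytic manifold of dimension $2m-1$. The equation $w^TNw'=0$ lowers the dimension. The plane is spanned by $w$ and $w'$.

*Failure of (R3) with $\lambda=i\rho$.* By (R1), we may take $v'=\bar v$. The pairs $(\rho,[w])$ with $\rho>0$ and $w\in\mathcal V_{i\rho}$ form a connected real analytic manifold of dimension $2m-1$. The equation $w^TN\bar w=0$ lowers the dimension. The plane is spanned by $\operatorname{Re}w$ and $\operatorname{Im}w$.

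*Failure of (R4).* Let $Gv=\lambda v$ and $Gv'=\lambda v'+v$, with all quantities real. The real pairs $(\lambda,[w])$ form a connected analytic manifold of dimension $m$. Those with $w^TNw=0$ form a set of dimension at most $m-1$. Normalize so that $\|w\|=1$, and add a multiple of $v$ to $v'$ so that $w'\perp w$. Given $(\lambda,w)$, the conditions $(F-\lambda I)v'+Hu'=v$ and $w'\perp w$ confine $w'=(v',u')$ to an affine space of dimension $m-1$. The plane is spanned by $w$ and $w'$. This proves Claim (c).

Finally, the gains whose graph contains a given plane form either the empty set or an affine space of dimension $mn-2m$. So the gains in Claim (c) also form a set of dimension at most $mn-2$. ∎

**Proposition 9.** *(Rigidity at all regular times).* Let $(A,B)$ be controllable. Let $\mathcal K(N)$ be the set of gains for which $(G(c),M(c))$ fails to be rigid at some $\rho>0$ for some regular $c$. Then $\mathcal K(N)$ is null.

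*Proof.* Fix $j\in\mathbb N$. Consider the pairs $(c,K)$ such that $c\in[1/j,j]$ is regular, $(F(c),H(c))$ is controllable, and rigidity fails. They form a definable set, whose dimension is at most $1+(mn-2)$ by Lemma 8. Its projection to the gains is null, and so is the union of these projections over $j$.

By Lemma 6(a), only countably many regular times remain, so we may treat them one at a time. Fix such a $c$, and let $R$ be the controllable subspace of $(F(c),H(c))$. It is invariant under $F(c)$, $F(c)^{-1}$ and $G(c)$. The eigenvalues of $G(c)$ on $\mathbb R^n/R$ are the uncontrollable ones.

Suppose $R\ne\{0\}$. The restricted pair is controllable, and it inherits (T2) because the vector $v$ in (T2) lies in $R$. The map $K\mapsto K|_R$ is a linear surjection. So Lemma 8 shows that, for almost every $K$, the restriction of $(G(c),M(c))$ to $R$ is rigid at every $\rho>0$. Also, Claim (a) with $d=1,2$ shows that $G(c)|_R$ has an eigenvalue of a prescribed modulus only for a null set of gains. We discard these sets for the moduli of the uncontrollable eigenvalues.

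For the remaining gains, and for all gains if $R=\{0\}$, (T1) shows that each $E_\rho(G(c))$ either lies in $R$ or is a line. Rigidity holds in both cases. ∎

We can now state the main result.

**Theorem 10.** *(Fixed point criterion in every dimension).* Consider system (1) under rule (2), with $(A,B)$ controllable. Let $K$ lie outside the null set $\mathcal K(N)$, and let (A1) and (A2) hold. Then, for every trajectory and every regular $c$:

(a) If $\tau_k\to c$, then $[x_k]\to[v]$ for a real eigenvector $v\in S(c)$ of $G(c)$.

(b) If $\tau_e$ is continuous, then $\tau_k\to c$ if and only if $[x_k]$ converges to a fixed point $[v]$ of $\phi$ with $\tau_e(v)=c$.

In particular, if $\tau_e$ is continuous and $\phi$ has no fixed point, then the inter-event times converge to a regular value from no initial state.

*Proof.* Part (a) follows from Proposition 9 and Lemma 7. If $\tau_e$ is continuous, then $v\in S(c)$ means $\tau_e(v)=c$, so $\phi([v])=[G(c)v]=[v]$. The converse in (b) follows from continuity and scale invariance of $\tau_e$. ∎

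### 4.4. Analysis under relative thresholding

The null set in Theorem 10 depends on the rule, and hence on the threshold. For (3b), this dependence can be removed. The eigenvalue $1/(1+\sigma)$ below is the one associated with fixed points in [4] and [6].

**Theorem 11.** *(One set of gains for all thresholds).* Consider system (1) under rule (3b), with (A3) and a fixed $W$. For almost every $K$, the following holds for every $\sigma\in(0,1)$ and every bounded trajectory. If $\tau_k\to c$, then $x_k/\|x_k\|$ converges to a vector $v\in S(c)$ with
$$
G(c)v=\frac{v}{1+\sigma}.
$$

*Proof.* Take $K\notin\mathcal K(\operatorname{diag}(W,0))$, a condition that does not involve $\sigma$. By Lemma 6(c), the pair $(G(c),W)$ is rigid at every $\rho>0$ for every $c>0$. Boundedness gives $\rho=\lim\|x_k\|^{1/k}\le1$. We show that $(G(c),M(c))$ is rigid at this $\rho$. Condition (R1) involves only $G(c)$, so it holds.

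For eigenvectors $v,v'$ with eigenvalues $\lambda,\mu$, rule (3b) gives
$$
v^TM(c)v'=h(\lambda,\mu)\,v^TWv',\qquad h(\lambda,\mu)=(\lambda-1)(\mu-1)-\sigma^2\lambda\mu. \tag{7}
$$
The zeros of $h(\lambda,\lambda)$ are the real numbers $1/(1\pm\sigma)$, so (R2) carries over from $W$ to $M(c)$. So does (R3), because $h(\lambda,-\lambda)=1-(1-\sigma^2)\lambda^2\ne0$ for $|\lambda|\le1$.

For (R4), let $G(c)v=\lambda v$ and $G(c)v'=\lambda v'+v$. If $v^TM(c)v=0$, then $\lambda=1/(1\pm\sigma)$, and
$$
v^TM(c)v'=h(\lambda,\lambda)v^TWv'+(\lambda-1-\sigma^2\lambda)\|v\|_W^2=\mp\sigma\|v\|_W^2\ne0.
$$

Lemma 7 now gives $[x_k]\to[v]$, where $v\in S(c)$ has eigenvalue $\pm\rho$. By (7), $f(v,c)=0$ and $\rho\le1$, this eigenvalue is $1/(1+\sigma)$. As it is positive, the difference between consecutive normalized states tends to zero. Hence $x_k/\|x_k\|$ itself converges. ∎

The line $[v]$ could still fail to be a fixed point, because $f(v,\cdot)$ might touch zero before time $c$. The next result shows that this too is exceptional.

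**Theorem 12.** *(Necessary and sufficient condition without continuity).* Consider system (1) under rule (3b), with (A3). For almost every $(K,W)$, the following hold for all but countably many $\sigma\in(0,1)$.

(a) Along every bounded trajectory with bounded inter-event times, $\tau_k$ converges if and only if $[x_k]$ converges. The limit $[v]$ is then a fixed point of $\phi$, and $\tau_k\to\tau_e(v)$.

(b) If all trajectories are bounded, the inter-event times converge from some initial state if and only if $\phi$ has a fixed point.

For $W=I$, the same conclusions hold for almost every $(A,B,K)$ and all but countably many $\sigma$.

*Proof.* Write $f_W$ for $f$, and note that it is linear in $W$. Call $(K,W,\sigma)$ *exceptional* if there are $0<s<c$ and a unit vector $v$ such that
$$
G(c)v=\frac{v}{1\pm\sigma},\qquad f_W(v,\cdot)\le0\ \text{on }[0,c],\qquad f_W(v,s)=0. \tag{8}
$$

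Fix $\sigma$ and $K\notin\mathcal K(\operatorname{diag}(I,0))$. By (R1), every nonzero eigenvalue of every $G(c)$, $c>0$, has a one-dimensional eigenspace. The analytic functions $\det(G(\tau)-I/(1\pm\sigma))$ are nonzero at $\tau=0$. So the first condition in (8) allows only countably many pairs $(c,[v])$, and these do not depend on $W$.

For each such pair, the symmetric matrices $W$ satisfying the second condition form a convex set, whose boundary is null. We claim that the third condition fails at each interior point $W$.

Suppose it holds. The linear functional $W'\mapsto f_{W'}(v,s)$ then has a local maximum at $W$, so it vanishes identically. With $x=G(s)v$, this says $(x-v)(x-v)^T=\sigma^2xx^T$. Hence $x=\gamma v$ with $\gamma\in\{1/(1+\sigma),1/(1-\sigma)\}$. Moreover, $s$ is a local maximizer of $f_{W'}(v,\cdot)$ for every $W'$ near $W$. Therefore
$$
0=\partial_sf_{W'}(v,s)=2(\gamma-1-\sigma^2\gamma)\,v^TW'e^{As}(A+BK)v
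$$
for an open set of symmetric $W'$. Since $|\gamma-1-\sigma^2\gamma|=\sigma$, this forces $(A+BK)v=0$. Then $G(c)v=v$, contrary to (8). This proves the claim.

For each $j\in\mathbb N$, the triples that are exceptional with some $c\le j$ form a definable set. By the above and Fubini's theorem, this set is null. So, for almost every $(K,W)$, its section in $\sigma$ is null and hence finite. Taking the union over $j$, almost every $(K,W)$ has only countably many exceptional $\sigma$.

The set of $(K,W)$ with $K\in\mathcal K(\operatorname{diag}(W,0))$ is a countable union of definable sets, with null sections. So Theorem 11 also applies to almost every $(K,W)$.

Fix a non-exceptional triple to which Theorem 11 applies. That theorem gives the forward implication in (a). Now let $[x_k]\to[v]$, and let $c$ be any limit point of $\tau_k$. Then $v\in S(c)$ and $[G(c)v]=[v]$. By Lemma 1 and (7), the first two conditions in (8) hold. So $f_W(v,\cdot)$ has no zero in $(0,c)$, that is, $c=\tau_e(v)$. Thus $\tau_k\to\tau_e(v)$ and $\phi([v])=[v]$. This proves (a). Part (b) follows, since a fixed point generates constant inter-event times.

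For the last statement, let $\mathcal B$ be the set of $(A,B,K)$ for which $(G(c),I)$ fails to be rigid for some $c,\rho>0$, or for which uncountably many $\sigma$ are exceptional with $W=I$. It is a countable union of definable sets, and so is measurable. With $T=W^{1/2}$, the change of state $x\mapsto Tx$ turns the weight $W$ into $I$ and the system into $(TAT^{-1},TB,KT^{-1})$. Since (A3) holds for almost every plant, this triple lies outside $\mathcal B$ for almost every $(A,B,K,W)$. By Fubini's theorem, the same is true for some fixed $W$ and almost every $(A,B,K)$. For fixed $W$ the transformation is a linear isomorphism, so $\mathcal B$ is null. ∎

**Remark 13.** *(A scalar test in any dimension).* In the setting of Theorem 11, every limit of the inter-event times along a bounded trajectory is a root of $\det(G(\tau)-I/(1+\sigma))$. These roots are isolated. If none lies in the closure of the range of $\tau_e$, then the inter-event times converge along no bounded trajectory. •

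## 5. Examples

The following examples are verified exactly. We identify $\mathbb R^2$ with $\mathbb C$, so that a complex number stands for the corresponding real $2\times2$ matrix. We write $x_\theta=(\cos\theta,\sin\theta)^T$.

Cases 1 and 2 satisfy all hypotheses of the non-convergence theorem of [4]. Namely, $A+BK$ is Hurwitz, $M$ is analytic and negative definite until its determinant first vanishes, $\tau_e$ is not constant, and $\phi^2$ has no fixed point. Yet both have convergent inter-event times.

**Case 1:** *Continuity is needed in Corollary 5.* Let $A=i$, $B=I$ and $A+BK=(-1+i)/4$. Then
$$
G(\tau)=\tfrac14(3+\cos\tau-\sin\tau)+\tfrac i4(\cos\tau+\sin\tau-1).
$$
Define $M$ by the quadratic form
$$
f(x_\theta,\tau)=(\tau-\tfrac\pi4)^3(\tfrac\pi2-\tau)^2-\sin^2(\theta-4\tau).
$$
It is negative definite for $\tau<\pi/4$, and the inter-event time at $\theta=0$ is $\pi/4$.

Let $\theta\in(0,\pi)$. Then $f$ is negative at $\tau=\pi/4$ and positive at $\tau=(\theta+\pi)/4$. So $\tau_e(x_\theta)=\pi/2-z$ with $0<z<\pi/4$. With $\beta=\pi-4z$, the event condition gives
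$$
|\sin(\theta-\beta)|=(\tfrac\pi4-z)^{3/2}z\le\tfrac14\min\{\beta,\pi-\beta\}.
$$
Thus $\theta-\beta$ is within $\frac12\min\{\beta,\pi-\beta\}$ of a multiple of $\pi$. This multiple is zero, since $\theta\in(0,\pi)$. Hence $\pi-\theta\ge2z$.

For $0<z\le\pi/4$, the real part of $G(\pi/2-z)$ lies in $[1/2,3/4]$ and its imaginary part lies in $(0,z/4]$. So the state decays exponentially. At each event the angle increases by a positive amount, which is at most $z/2\le(\pi-\theta)/4$.

Starting anywhere in $[0,\pi)$, the angles therefore increase strictly and stay below $\pi$. In particular, $\phi$ has no periodic point. The increments tend to zero, and they are a positive continuous function of $z\in(0,\pi/4]$, so $z\to0$. Hence $\tau_k\to\pi/2$ from **every** nonzero initial state.

**Case 2:** *The condition $M(c)\neq0$ is needed in Corollary 5.* Let $A=0$, $B=I$, $K=-1+i$ and
$$M(\tau)=(\tfrac12-\tau)\left(\tau I-\operatorname{diag}(\tfrac25,2)\right).$$
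Then $\tau_e(x_\theta)=\min\{\frac12,\frac25+\frac85\sin^2\theta\}$ is continuous and not constant. As $G(\tau)=1-\tau+i\tau$, each event advances the angle by an amount in $(0,\pi/4]$. So $\phi^2$ has no fixed point. However, $\sin^2(\pi/8)>1/16$. The trajectory from $\theta=\pi/8$ therefore has angles $\pi/8+k\pi/4$ and $\tau_k\equiv1/2$.

**Case 3:** *Exceptional gains exist for relative thresholding.* On $\mathbb C^2=\mathbb R^4$, take $A=0$, $B=I$ and $K=\operatorname{diag}(-1+i,-2+2i)$, so that (A3) holds. Use (3b) with $W=I$ and $\sigma^2=1/5$. For $x=(z_1,z_2)$,
$$
f(x,\tau)=|z_1|^2q(\tau)+|z_2|^2q(2\tau),\qquad q(\tau)=\tfrac15(4\tau-1)(2\tau+1).
$$
Since $q'>0$ for $\tau\geq0$, the function $\tau_e$ is analytic, with range $[1/8,1/4]$. Each event multiplies $|z_2/z_1|^2$ by
$$\frac{1-4\tau+8\tau^2}{1-2\tau+2\tau^2},$$
which is uniformly less than one on this range. The numerator and denominator are also less than one, so the state decays. Hence $\tau_k\to1/4$ if $z_1\ne0$, and $\tau_k\equiv1/8$ otherwise.

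A periodic or limiting line would have to lie in one of the two coordinate planes. There, $\phi$ is the rotation by $\arg(3+i)$. This is an irrational multiple of $\pi$, because $(3+i)/(3-i)=(4+3i)/5$ is not an algebraic integer. So the inter-event times converge along every trajectory, while the direction never converges and $\phi$ has no periodic point. The null sets in Theorems 10 and 11 therefore cannot be omitted.

**Case 4:** *Irregular times must be excluded.* On $\mathbb C^2$, let $A=\operatorname{diag}(a_1,a_2)$, with $a_1=(-1+i)/10$ and $a_2=a_1+2\pi i$. Take one real input with $B=(1,1)^T$, and write $Kx=\operatorname{Re}(\kappa_1z_1+\kappa_2z_2)$. The plant is controllable, since its four eigenvalues are distinct and the input acts on every mode. Use (3b) with $W=I$ and $\sigma=|1-e^{-a_1}|<1$.

For $\kappa_2\neq0$, consider the real plane $\kappa_1z_1+\kappa_2z_2=0$. On it the held input is zero, and $G(1)$ is multiplication by $e^{a_1}$, which preserves the plane. Moreover, on this plane,
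$$
f(x,\tau)=e^{-\tau/5}\sum_{j=1}^2|z_j|^2\left(|1-e^{-a_j\tau}|^2-\sigma^2\right).
$$
Both brackets vanish at $\tau=1$. The first is negative on $[0,1)$ and has positive derivative at $1$. So $\tau=1$ is the first zero whenever $|z_2/z_1|=|\kappa_1/\kappa_2|$ is small.

Thus, for an open set of gains, there is a decaying trajectory with $\tau_k\equiv1$ whose direction rotates by $1/10$ radian at every event. Controllability alone therefore cannot replace regularity in Theorem 10, or (A3) in Theorem 11.

## 6. Conclusion

We extended the fixed point analysis of inter-event times from the plane to every dimension. For a controllable plant and almost every gain satisfying the standing assumptions, a regular limit of the inter-event times is always accompanied by a limiting direction. For generic stable loops under relative thresholding, convergence from some initial state is equivalent to the existence of a fixed point, even if the inter-event time function is discontinuous. The generic results concern constant limits only. Whether a periodic limit generically forces the direction to approach a periodic orbit is left for future work.

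## References

[1] P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks, *IEEE Trans. Automat. Control* 52 (2007) 1680–1685.

[2] M. Velasco, P. Martí, E. Bini, Equilibrium sampling interval sequences for event-driven controllers, *European Control Conference*, 2009.

[3] R. Postoyan, R. G. Sanfelice, W. P. M. H. Heemels, Explaining the "mystery" of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems, *IEEE Trans. Automat. Control* 68 (2023) 912–927.

[4] A. Rajan, P. Tallapragada, Asymptotic behavior of inter-event times in planar systems under event-triggered control, arXiv:2201.02090.

[5] G. de A. Gleizer, M. Mazo Jr., Computing the average inter-sample time of event-triggered control using quantitative automata, arXiv:2109.14391.

[6] G. de A. Gleizer, M. Mazo Jr., Chaos and order in event-triggered control, *IEEE Trans. Automat. Control* 68 (2023) 6541–6556; arXiv:2201.04462.

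[7] A. Rajan, P. Tallapragada, Analysis of inter-event times in linear systems under region-based self-triggered control, arXiv:2212.14273.

[8] T. Chen, H. Wang, W. Hu, Traffic characterization of event-triggered control systems: a geometric-algebraic perspective, arXiv:2606.00492.

[9] M. Pituk, More on Poincaré's and Perron's theorems for difference equations, *J. Difference Equ. Appl.* 8 (2002) 201–216.

[10] R. E. Kalman, Y. C. Ho, K. S. Narendra, Controllability of linear dynamical systems, *Contributions to Differential Equations* 1 (1963) 189–213.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[12] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996) 497–540.

[13] B. C. Moore, On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment, *IEEE Trans. Automat. Control* 21 (1976) 689–692.

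[14] S. P. Bhattacharyya, E. de Souza, Pole assignment via Sylvester's equation, *Systems & Control Letters* 1 (1982) 261–263.
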